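# The cost of dyadic resolution levels for wavelet density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Penev recommend choosing the primary resolution level of a wavelet estimator in the continuum rather than among powers of 2. Earlier analyses show that this reduces mean integrated squared error by a bounded factor. We find the largest possible reduction for Daubechies wavelets with at least two vanishing moments, comparing the best non-random levels of each kind. For linear estimators of square-integrable densities it is a factor of exact order $n^{1/(2s+1)}$, where $s$ is the Sobolev exponent of the wavelet. Yet for a fixed density with rapidly decreasing tails, the exponent in the dyadic rate of convergence can be improved only when it equals $2s/(2s+1)$. For hard-thresholded estimators with the usual constant threshold, and densities on $[0,1]$ with values between $1/2$ and $2$, the largest factor is $n^{\tau/2+o(1)}$, where $\tau$ is a sparsity index of the wavelet. In that setting exponents below $1-\tau/2$ cannot be improved, while $1-\tau/2$ and some larger exponents can.

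*Keywords:* cross-validation; Daubechies wavelet; density estimation; lower bound; primary resolution level; Sobolev exponent; thresholding

## 1. Introduction

### 1.1. Dyadic and continuous resolution levels

The primary resolution level $p$ of a wavelet estimator is usually a power of 2, because the pyramid algorithm is then available. Hall and Patil (1995) allowed it to be any positive number. For piecewise smooth densities and wavelets of order $r$, they expanded the risk of the thresholded estimator as $A_1n^{-1}p+A_2p^{-2r}$. Hall and Nason (1997) quantified the effect of rounding $p$ to a power of 2. Hall and Penev (2001) built continuous choice into their cross-validation method, and reported samples in which rounding inflates integrated squared error by factors of about 1.6.

Whenever the two-term expansion governs the risk, rounding upwards costs asymptotically at most a factor of 2. We ask what it can cost in general, and which rates of convergence it can affect.

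### 1.2. The analogy with bandwidth

Hall and Penev explain the cost by analogy with a dyadic choice of bandwidth. For a Gaussian kernel that cost is bounded uniformly in the density. Integrated squared bias increases with the bandwidth $h$, variance is $O(1/nh)$, and the risk is never of smaller order than $1/nh$.

Wavelet bias has no such monotonicity, since approximation spaces at different levels need not be nested. The histogram gives an elementary warning: a step function with its step at $1/3$ is reproduced by three bins, and by no dyadic number of bins. We determine the size of the corresponding effect for continuous wavelets. The main difficulty is that the best level may move with $n$, and may lie arbitrarily close to a power of 2.

### 1.3. Related work

Our upper bounds use the method of Jackson and Bernstein inequalities; see DeVore and Lorentz (1993), whose Chapter 12 also shows that splines on sufficiently mixed knots detect more smoothness than they possess. Garrigós, Seeger and Ullrich (2023) prove results of that kind for the Haar system together with its half-shifts. Cohen, Daubechies and Ron (1996) study the smoothness of the members of a refinable space.

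The computation of Sobolev exponents is due to Eirola (1992) and Villemoes (1992). The matrix products in Section 5.6 are of the kind used by Daubechies and Lagarias (1992; 1994). The first step of Lemma 5.3 is an elementary relative of the rigidity theorem of Hochman (2012) for invariant measures. Lemma 5.6 is a version of the ideal-risk calculations of Donoho and Johnstone (1994) and Donoho *et al.* (1996). We know of no earlier determination of the worst-case cost of dyadic levels, or of the rates that continuous choice can improve.

Section 2 summarizes the results, Section 3 gives definitions, and Section 4 evaluates the exponents. Theorems and proofs are in Section 5.

## 2. Summary of results

By the *cost* we mean the smallest risk over dyadic levels divided by the smallest risk over all levels $p\ge1$. The wavelet is a Daubechies wavelet of order $r\ge2$.

(A) For the linear estimator, the largest cost over square-integrable densities has exact order $n^{1/(2s+1)}$. One fixed density attains this order.

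(B) For the linear estimator and a fixed density with rapidly decreasing tails, the two risks have the same rate exponent unless the dyadic exponent is $2s/(2s+1)$. Thus faster rates, as well as slower ones, cannot be improved.

(C) For the thresholded estimator, tuned as in Section 3, the largest cost over densities on $[0,1]$ with values in $[1/2,2]$ is $n^{\tau/2+o(1)}$. Again one fixed density attains it.

(D) In the setting of (C), dyadic exponents below $1-\tau/2$ cannot be improved. The analogue of (B) nevertheless fails, since there are improvable exponents arbitrarily close to 1.

The extremal densities are built from the wavelet itself. They mark the limits of what continuous choice can achieve, and are not offered as typical. We do not determine the full set of improvable exponents in (D).

## 3. Details of the estimators

Write $\tilde g(t)=\int g(x)e^{-2\pi itx}dx$ and $z=e^{-2\pi it}$. The norm in $L^2$ or $\ell^2$ is $\|\cdot\|$, and $\|\cdot\|_J$ is the norm in $L^2(J)$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

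We assume that $r\ge2$ and that the scaling function satisfies
$$\tilde\phi(t)=\prod_{j\ge1}m_0(2^{-j}t),\qquad m_0(t)=\Big(\frac{1+z}2\Big)^rL(t),\qquad L(t)=\sum_{k=0}^{r-1}L_kz^k,$$
where the $L_k$ are real, $L(0)=1$, and
$$|L(t)|^2=w(t)=Q(\sin^2\pi t),\qquad Q(y)=\sum_{k=0}^{r-1}\binom{r-1+k}{k}y^k .$$
This is condition (C1), and it is in force throughout. It covers the extremal-phase and least asymmetric families of Daubechies (1992). The function $\phi$ is continuous and supported on $[0,2r-1]$. Its integer translates are orthonormal and reproduce polynomials of degree less than $r$. The associated wavelet $\psi$ has $r$ vanishing moments, and we take it to have the same support.

Put $g_{p,k}(x)=p^{1/2}g(px-k)$ for any function $g$. Let $V_p$ be the closed span of the $\phi_{p,k}$, let $P_p$ be the projection onto it, and put $B_p(f)=\|f-P_pf\|$. Note that $V_p\subset V_{2p}$.

Given a random sample $X_1,\dots,X_n$ from $f$, write $\hat b(g)=n^{-1}\sum_jg(X_j)$. The estimators are
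$$\hat f_{\rm lin}(\cdot|p)=\sum_k\hat b(\phi_{p,k})\phi_{p,k},$$
$$\hat f(\cdot|p)=\hat f_{\rm lin}(\cdot|p)+\sum_{i}\sum_k\hat b(\psi_{2^ip,k})\,I\{|\hat b(\psi_{2^ip,k})|>\delta\}\,\psi_{2^ip,k}.$$
The outer sum is over $i\ge0$ with $2^ip\le n/(\log n)^2$, and $\delta=C_\delta(n^{-1}\log n)^{1/2}$ with $C_\delta\ge2$ fixed.

For $1\le\theta<2$, call $\mathscr L_\theta=\{\theta2^j:j\ge0\}$ a *ladder*. The dyadic levels form $\mathscr D=\mathscr L_1$, and the continuum $\mathscr C=[1,\infty)$ is the union of all ladders. For a set $\mathscr P$ of levels, define
$$R_n(f,\mathscr P)=\inf_{p\in\mathscr P}{\rm E}\|\hat f_{\rm lin}(\cdot|p)-f\|^2,\qquad \beta(f,\mathscr P)=\liminf_{n\to\infty}\frac{-\log R_n(f,\mathscr P)}{\log n}.$$
Define $R_n^*$ and $\beta^*$ in the same way for $\hat f$.

Two indices of the wavelet govern the results. The first is the Sobolev exponent $s=\sup\{\sigma:\phi\in H^\sigma\}$. For the second, put
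$$\sum_ka_{jk}z^k=2^{j(1/2-r)}\prod_{i=0}^{j-1}L(2^it),\qquad \tau=\inf\Big\{u>0:\sum_{j\ge0}\sum_k|a_{jk}|^u<\infty\Big\}.\tag{3.1}$$
We shall show that $1\le s<r$ and $0<\tau\le2/(2s+1)$.

## 4. Numerical values

For $r=2$, $3$ and $5$, the values of $s$ are $1$, $1.42$ and $2.10$, the last two rounded (Eirola 1992; Villemoes 1992). The largest linear costs are therefore $n^{1/3}$ and about $n^{0.26}$ and $n^{0.19}$. The orders 3 and 5 are those in Hall and Penev's simulations.

When $r=2$, the nonzero $a_{jk}$ are the $2^j$ products of $j$ factors taken from $(1\pm\sqrt3)/(4\sqrt2)$. Hence $\tau$ solves
$$\Big(\frac{\sqrt3+1}{4\sqrt2}\Big)^\tau+\Big(\frac{\sqrt3-1}{4\sqrt2}\Big)^\tau=1,$$
which gives $\tau\approx0.546$. Here thresholding lowers the exponent of the cost only from $0.333$ to $0.273$.

## 5. Theoretical properties

### 5.1. Properties (A) and (B)

**Theorem 5.1.** *Under* (C1), *with the supremum taken over all square-integrable densities,*
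$$\sup_f\frac{R_n(f,\mathscr D)}{R_n(f,\mathscr C)}\asymp n^{1/(2s+1)}.$$
*For each $\theta\in[1,2)$ there is a continuous density $f$ with exponentially decreasing tails such that $R_n(f,\mathscr L_\theta)\asymp n^{-1}$, while $R_n(f,\mathscr L_{\theta'})\asymp n^{-2s/(2s+1)}$ for each fixed $\theta'\ne\theta$.*

Thus no fixed finite collection of ladders avoids the cost.

Say that a square-integrable density satisfies (C2) if $\int_{|x|>T}f^2=O(T^{-k})$ as $T\to\infty$, for every $k$.

**Theorem 5.2.** *Assume* (C1) *and* (C2). *If $\beta(f,\mathscr C)>\beta(f,\mathscr D)$, then $\beta(f,\mathscr D)=2s/(2s+1)$.*

No smoothness is assumed, and the levels in $\mathscr C$ may vary arbitrarily with $n$. By Theorem 5.1 the exceptional exponent can be raised all the way to 1.

The gain does not require an oracle. Put $K_0=\sup_x\sum_k\phi(x-k)^2\ge1$. Let $\hat p$ minimize the leave-one-out least-squares criterion for $\hat f_{\rm lin}$, computed on the whole line, over the multiples of $n^{-3}$ in $[1,n/K_0]$.

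**Proposition 5.1.** *If* (C1) *and* (C2) *hold and $f$ is bounded, then*
$${\rm E}\|\hat f_{\rm lin}(\cdot|\hat p)-f\|^2\lesssim R_n(f,\mathscr C)+n^{-1}(\log n)^2.$$

### 5.2. Properties (C) and (D)

Let $\mathscr F$ be the class of densities that vanish outside $[0,1]$ and satisfy $1/2\le f\le2$ there. On this class $C_\delta\ge(2\sup f)^{1/2}$, as Hall and Penev require.

**Theorem 5.3.** *Under* (C1),
$$\sup_{f\in\mathscr F}\frac{R^*_n(f,\mathscr D)}{R^*_n(f,\mathscr C)}=n^{\tau/2+o(1)}.$$
*For each $\theta\in[1,2)$ there is an $f\in\mathscr F$ such that $R_n^*(f,\mathscr L_\theta)=n^{-1+o(1)}$, while $R_n^*(f,\mathscr L_{\theta'})=n^{-1+\tau/2+o(1)}$ for each fixed $\theta'\neq\theta$.*

**Theorem 5.4.** *Assume* (C1).

(i) *If $f\in\mathscr F$ and $\beta^*(f,\mathscr D)<1-\tau/2$, then $\beta^*(f,\mathscr C)=\beta^*(f,\mathscr D)$.*

(ii) *For each $\varepsilon>0$ there is an $f\in\mathscr F$ with $1-\varepsilon<\beta^*(f,\mathscr D)<\beta^*(f,\mathscr C)$.*

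### 5.3. Preliminary estimates

Put $A(t)=\prod_{j\ge1}L(2^{-j}t)$ and $W=|A|^2$. Since $w\ge1$, the function $A$ is smooth, has no real zeros, and satisfies $|A'|\lesssim|A|$. In particular $\log W$ is Lipschitz on the whole line.

The *differences* of $g=\sum c_k\phi_{p,k}$ at level $p$ are the coefficients $d_k$ of $D(t)=(1-z)^r\sum c_kz^k$. They satisfy
$$p^{1/2}\tilde g(pt)=(2\pi it)^{-r}D(t)A(t).\tag{5.1}$$
We measure smoothness by the norm $\Omega_p$, where
$$\Omega_p(g)^2=\int\min(1,|t/p|^{2r})\,|\tilde g(t)|^2dt\le\|g\|^2.$$
Multiplying $p$ by a bounded factor changes $\Omega_p$ by a bounded factor. Splitting $g$ at frequency $p$, and applying the standard bound $B_p(v)\lesssim p^{-r}\|v^{(r)}\|$ to the low-frequency part, gives
$$B_p(g)\lesssim\Omega_p(g).\tag{5.2}$$

**Lemma 5.1.** *We have $1\le s<r$. Uniformly in integers $j\ge0$ and $k$, in $|t|\le2^j$, and in $T\ge1$,*
$$W(2^jk+t)\asymp W(k)W(t),\qquad\sum_{T\le k\le2T}W(k)\asymp\sum_{|k|\le T}W(k)\asymp T^{2r-2s}.\tag{5.3}$$
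*Uniformly in $p$, in $g\in V_p$ and in $t,T\ge1$,*
$$\|\tilde g\|^2_{[pt,\,p(t+1)]}\asymp\|d\|^2t^{-2r}W(t),\qquad\Omega_{Tp}(g)\asymp T^{-s}\|d\|.\tag{5.4}$$

*Proof.* Periodicity of $w$ gives $W(2^jk+t)=W(k+2^{-j}t)W(t)/W(2^{-j}t)$, which proves the first relation. Hence $Z_j=\sum_{0\le k<2^j}W(k)$ satisfies $Z_{i+j}\asymp Z_iZ_j$. By subadditivity and superadditivity, $Z_j\asymp\rho^j$ for some $\rho$. The sum of $W$ over the integers in $[2^jk,2^j(k+1))$ is $\asymp W(k)Z_j$. This proves the rest of (5.3), with $s$ provisionally defined by $\rho=4^{r-s}$.

Since $|D|^2$ has integral $\|d\|^2$ over every unit interval, (5.1) and (5.3) give (5.4). Taking $g=\phi$ identifies $s$ as the Sobolev exponent.

As $W\ge1$, we have $\rho\ge2$, and so $s<r$. Also $Z_j\asymp\int_0^{2^j}\prod_{i=1}^jw(2^{-i}t)\,dt$. Pairing $t$ with $t+2^{j-1}$ and using convexity of $Q$ on $[0,1]$, we get
$$\rho\le\max_{0\le y\le1}\{Q(y)+Q(1-y)\}=1+\binom{2r-1}{r}\le4^{r-1}.$$
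Thus $s\ge1$. ∎

**Lemma 5.2.** *Uniformly in $n$, $p$ and square-integrable densities $f$,*
$${\rm E}\|\hat f_{\rm lin}(\cdot|p)-f\|^2\asymp B_p(f)^2+p/n .$$
*Moreover $\|P_pf\|^2\le K_0p$. If $\|f\|^2\le(K_0+1)p$, the integrated variance alone is $\asymp p/n$.*

*Proof.* Rescale so that $p=1$. Jensen's inequality gives $\|P_1f\|^2\le K_0$. The risk equals $B_1(f)^2+v/n$, where
$$v=\tfrac12{\rm E}\sum_k\{\phi(X_1-k)-\phi(X_2-k)\}^2\le K_0 .$$
If $\|f\|^2>K_0+1$, then $B_1(f)^2\ge1$ and the result follows.

Otherwise Cauchy–Schwarz gives $P(|X_1-X_2|>c)\ge1/2$ for a fixed $c>0$. Compact support and the identities $\sum\phi(x-k)=1$ and $\sum k\phi(x-k)=x-{\rm const}$ imply
$$\sum_k\{\phi(x-k)-\phi(y-k)\}^2\gtrsim\min(1,|x-y|^2).$$
Hence $v\gtrsim1$. ∎

### 5.4. Well-separated levels

**Lemma 5.3.** *Uniformly in $f\in L^2$, in $p>0$, and in $\theta$ in a compact subset of $(1,2)$,*
$$\Omega_p(f)\lesssim B_p(f)+B_{\theta p}(f).$$

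*Proof. Step 1: $G(t)=\log W(t)-\log W(t/\theta)$ is unbounded on $[0,\infty)$.*

Let $u_k$ be the Fourier coefficients of the even function $\log w$. They are real and absolutely summable. For real $\nu>0$, let $U(\nu)$ be the sum of $u_k$ over positive integers $k$ such that $k/\nu$ is an integer power of 2. Then
$$0<\log w(1/3)-\log w(0)=-3\sum_{\nu\ {\rm odd},\ 3\nmid\nu}U(\nu),$$
so $U(\nu)\neq0$ for some positive integer $\nu$.

Put $S_j(x)=\sum_{h=0}^{j-1}\{\log w(2^hx)-u_0\}$. For real $\alpha>0$ and a positive integer $\nu$, we claim that
$$j^{-1}\int_0^1S_j(\alpha x)\sum_{l=0}^{j-1}e^{-2\pi i2^l\nu x}\,dx\to U(\nu/\alpha).\tag{5.5}$$
The multiplier of $u_k$, for $k\ne0$, is $j^{-1}\sum_{h,l}\int_0^1\exp\{2\pi i(2^hk\alpha-2^l\nu)x\}dx$. For each $l$, at most three values of $h$ put $2^h|k|\alpha$ within a factor 2 of $2^l\nu$. The other values contribute $O(1)$ in total, so the multiplier is bounded uniformly in $j$ and $k$. For fixed $k$, the nonzero frequencies have modulus $\gtrsim\max(2^h,2^l)$. So the multiplier tends to 1 if $k\alpha/\nu$ is a power of 2, and to 0 otherwise. Dominated convergence gives (5.5).

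Now $\log W(2^jx)=\log W(x)+S_j(x)+ju_0$. If $G$ were bounded, then $S_j(x)-S_j(x/\theta)$ would be bounded on $[0,1]$, uniformly in $j$. The exponential sum in (5.5) has norm $j^{1/2}$, so we would have $U(\nu)=U(\theta\nu)$ for all positive integers $\nu$.

Take $\nu$ with $U(\nu)\ne0$. Then $\theta\nu$ is an integer times a power of 2. So $\theta$ is rational, and the argument can be repeated to give $U(\theta^h\nu)=U(\nu)$ for all $h\geq 0$. No positive power of a rational number in $(1,2)$ is a power of 2. These values are therefore sums over disjoint sets of indices, contradicting $\sum|u_k|<\infty$.

*Step 2.* Rescale so that $p=1$. Let $g=P_1f$ and $g'=P_\theta f$ have differences $d$ and $d'$. For $J=[t,t+2]$ with $t\ge2$, (5.4) gives
$$\|\tilde g\|_J^2\asymp\|d\|^2t^{-2r}W(t),\qquad\|\tilde g'\|_J^2\asymp\|d'\|^2t^{-2r}W(t/\theta),$$
with constants independent of $t$ and $\theta$.

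By Step 1, we can choose two values of $t$ at which $G$ differs so much that $\|\tilde g'\|_J/\|\tilde g\|_J$ cannot lie in $[1/2,2]$ at both, whatever $d\ne0$ and $d'$ may be. At one of them,
$$\|\tilde g-\tilde g'\|_J\ge\tfrac12\|\tilde g\|_J\gtrsim\|d\|.$$
Consequently $\Omega_1(f)\lesssim B_1(f)+\|d\|\lesssim B_1(f)+B_\theta(f)$. The same two points work in a neighbourhood of $\theta$, so the bound is uniform on compact sets. ∎

*Proof of Theorem 5.1.* Let $p\ge1$ and $T=n^{1/(2s+1)}$, and choose $p'\in\mathscr D\cap[Tp,2Tp)$. By (5.2), (5.4) and Lemma 5.2,
$$B_{p'}(f)\le B_p(f)+B_{p'}(P_pf)\lesssim B_p(f)+T^{-s}p^{1/2}.$$
Since $T^{-2s}=T/n$, the risk at $p'$ is $\lesssim T\{B_p(f)^2+p/n\}$. This is the upper bound.

For the lower bound put $g(x)=\sum_ke^{-\varepsilon|k|}\phi(x-k)$. Since $\sum\phi(x-k)=1$, we have $e^{\varepsilon|x|}g(x)=1+O(\varepsilon)$ uniformly in $x$. For small $\varepsilon$, a multiple $f$ of $g(\theta\,\cdot)$ is therefore a density. It has $B_p(f)=0$ for all $p\in\mathscr L_\theta$. Lemma 5.3, (5.2) and (5.4) then give $B_p(f)\asymp p^{-s}$ on any other ladder. Now apply Lemma 5.2. ∎

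### 5.5. Nearby levels

Lemma 5.3 is not uniform as the ratio of the two levels tends to 1. Theorem 5.2 needs nearly matching lower and upper bounds in that range. They depend on the difference of the levels.

Suppose that $B_{2^m}(f)=O(2^{-ma})$ for some $a>s$, and write $f_m=P_{2^m}f$. Applying (5.4) to the increments $f_{j+1}-f_j$, or using $\Omega_p\le\|\cdot\|$ when $2^{j+1}>p$, gives
$$\Omega_p(f-f_m)\lesssim\sum_{j\ge m}(2^j/p)^s2^{-ja}\lesssim p^{-s}2^{-m(a-s)}.\tag{5.6}$$

**Lemma 5.4.** *Suppose that $B_{2^m}(f)=O(2^{-ma})$ for some $a>s$, and that $\Omega_p(f)\asymp p^{-s}$ as $p\to\infty$. Then there are $c,\varepsilon,p_0>0$ such that*
$$B_p(f)+B_{p+\lambda}(f)\ge c\min(1,\lambda)\,p^{-s}\qquad(p\ge p_0,\ 0<\lambda\le\varepsilon p).$$

*Proof.* By (5.1), every $g\in V_p$ satisfies $\tilde g(t+p)=\mu(t/p)\tilde g(t)$ for $t>0$, where
$$\mu(t)=\{t/(t+1)\}^rA(t+1)/A(t)$$
is smooth. Apply this to $P_pf$ and to $P_{p+\lambda}f$ for $t\in[p,5p]$, and subtract. This gives
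$$\|\tilde f(\cdot+\lambda)-\tilde f\|_{[2p,6p]}\lesssim B_p(f)+B_{p+\lambda}(f)+(\lambda/p)p^{-s}.\tag{5.7}$$
We now bound the left side from below.

The function $W$ is unbounded, because $W(2^j/3)\ge w(1/3)^j$. Choose an integer $M$ with $W(M)$ large, and an integer $h$ with $2^h\ge M+1$. Let $g\in V_1$, let $y\in[M,M+1]$, and let $t=2^hk$ with $k\ge1$. Then (5.3) and (5.4) give
$$\|\tilde g(\cdot+y)\|^2_{[t,t+1]}\asymp W(M)\|\tilde g\|^2_{[t,t+1]},$$
with constants independent of $M$ and $h$. Fix $M$ so that the left side is at least $4\|\tilde g\|^2_{[t,t+1]}$. The norm of $\tilde g(\cdot+y)-\tilde g$ on $[t,t+1]$ is then at least that of $\tilde g$.

Sum the squares over $2T\le2^hk\le4T$, where $T\ge2^h$, using (5.3). After rescaling we obtain
$$\|\tilde g(\cdot+y)-\tilde g\|_{[2p,5p]}\gtrsim(q/p)^s\,\Omega_q(g)$$
whenever $g\in V_q$, $y\in[Mq,(M+1)q]$ and $p\ge2^hq$.

Take $q=2^m$ and $g=f_m$. By (5.6) and the hypothesis on $\Omega_p(f)$, there is an $m_*$ such that for all $m\ge m_*$, and the same $y$ and $p$,
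$$\|\tilde f(\cdot+y)-\tilde f\|_{[2p,5p]}\gtrsim p^{-s}.\tag{5.8}$$

Given $\lambda$, let $q$ be the least power of 2 not below $\max(\lambda,2^{m_*})$. Some integer multiple $y=N\lambda$ lies in $[Mq,(M+1)q]$, and $N\lesssim\max(1,1/\lambda)$. If $p_0$ is large and $\varepsilon$ is small, then $p\ge2^hq\ge y$. By the triangle inequality, the left side of (5.8) is at most $N$ times that of (5.7). The latter is therefore $\gtrsim\min(1,\lambda)p^{-s}$.

Finally $\lambda/p\le\max(\varepsilon,1/p_0)\min(1,\lambda)$, so the last term of (5.7) can be absorbed. ∎

**Lemma 5.5.** *Fix $0<\kappa<1$. Let $p,p',T\ge1$ and $|p-p'|\le1/2$. If $g=P_pv$, where $v$ vanishes outside $[-T,T]$, then*
$$B_{p'}(g)\lesssim(T|p-p'|)^\kappa\,\Omega_p(g).$$

*Proof.* Put $\theta=p'/p$, $\lambda=|p-p'|$ and $H=DA$. The function $\theta^{1-r}g(\theta\,\cdot)$ belongs to $V_{p'}$. By (5.1) and (5.2),
$$B_{p'}(g)^2\lesssim\int\min(1,|t|^{-2r})\,|H(t)-H(t/\theta)|^2dt .$$
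The trigonometric polynomial $D$ has degree $O(Tp)$, so $\|D'\|_{[0,1]}\lesssim Tp\|d\|$. For $R\ge1$, (5.3) and $|A'|\lesssim|A|$ give
$$\|H\|_{[-R,R]}\lesssim R^{r-s}\|d\|,\qquad\|H'\|_{[-R,R]}\lesssim TpR^{r-s}\|d\|.$$
As $|\theta-1|=\lambda/p$, it follows that
$$\|H-H(\cdot/\theta)\|_{[-R,R]}\lesssim\min(1,RT\lambda)R^{r-s}\|d\|.$$
Summing over $R=2^j$ yields $B_{p'}(g)^2\lesssim\|d\|^2\sum_{j\ge0}2^{-2js}(2^jT\lambda)^{2\kappa}$. The series converges because $\kappa<1\le s$, and $\|d\|\asymp\Omega_p(g)$. ∎

*Proof of Theorem 5.2.* For $\mathscr P=\mathscr C$ or $\mathscr D$, let $a(\mathscr P)$ be the supremum of those $a\ge0$ for which
$$\inf\{B_p(f):p\in\mathscr P,\ p\le T\}=O(T^{-a}).$$
Lemma 5.2 gives $\beta(f,\mathscr P)=2a(\mathscr P)/\{2a(\mathscr P)+1\}$, read as 1 if $a(\mathscr P)=\infty$. Suppose that $a(\mathscr D)\ne s$ and $a(\mathscr D)<b<a(\mathscr C)$. We shall reach the contradiction $a(\mathscr D)\ge b$.

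Doubling a level does not increase bias. So there are levels $p_k=2^k+\lambda_k$ with
$$\tfrac34\le2^{-k}p_k<\tfrac32,\qquad B_{p_k}(f)\lesssim2^{-kb}.$$
Put $\omega_k=2^{ks}\Omega_{2^k}(f)$. Applying (5.4) to $P_{p_k}f$ gives, for $h\ge1$,
$$\omega_{k+h}\le C\omega_k+C2^{hs-k(b-s)},\qquad\omega_k\le C\omega_{k+h}+C2^{hs-k(b-s)},\tag{5.9}$$
where $C$ does not depend on $h$ or $k$.

*Case 1: $a(\mathscr D)<s$.* We may take $b<s$. Fix $h$ with $C2^{-h(s-b)}\le1/2$. Iterating the first inequality in (5.9) shows that $2^{k(b-s)}\omega_k$ is bounded. By (5.2), $a(\mathscr D)\ge b$.

In the remaining cases fix $a$ with $s<a<a(\mathscr D)$. By (5.4) and (5.6), for $l\ge m$,
$$\omega_l\lesssim\omega_m+2^{-m(a-s)},\qquad\omega_m\lesssim\omega_l+2^{-m(a-s)}.$$
According as $\liminf\omega_l$ is zero or positive, either $\omega_m\lesssim2^{-m(a-s)}$ or $\omega_m\asymp1$.

*Case 2: $\omega_m\lesssim2^{-m(a-s)}$.* Fix $h$ with $C2^{-h(a-s)}\le1/2$, and iterate the second inequality in (5.9). The remainder $C^i\omega_{k+ih}$ tends to zero. The accumulated errors form a convergent geometric series, since $b>a$. Thus $\omega_k\lesssim2^{-k(b-s)}$, and again $a(\mathscr D)\ge b$.

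*Case 3: $\omega_m\asymp1$.* Here $B_{2^k}(f)+B_{p_k}(f)=o\{\Omega_{2^k}(f)\}$, so Lemma 5.3 forces $2^{-k}\lambda_k\to0$. Lemma 5.4 then applies to the pair of levels $2p_k$ and $p_{k+1}$. For large $k$ it gives
$$|\lambda_{k+1}-2\lambda_k|\lesssim2^{-k(b-s)}.$$
Since $\lambda_k=-\sum_{l\ge k}2^{k-l-1}(\lambda_{l+1}-2\lambda_l)$, we conclude that $|\lambda_k|\lesssim2^{-k(b-s)}$.

Take $T=2^{k\varepsilon}$ and $g=P_{p_k}(fI_{[-T,T]})$. By (C2), $\|f-g\|\lesssim2^{-kb}$, and so $\Omega_{p_k}(g)\lesssim2^{-ks}$. Lemma 5.5 gives
$$B_{2^k}(f)\lesssim2^{-kb}+2^{-ks-k\kappa(b-s-\varepsilon)}.$$
Letting $\varepsilon\downarrow0$ and $\kappa\uparrow1$, we obtain $a(\mathscr D)\ge b$. ∎

*Proof of Proposition 5.1.* We use the integrated form of Theorem 5 of Arlot and Lerasle (2016), in the leave-one-out case. Suppose that $f$ and its projections onto $M\geq2$ separable linear spaces are bounded by a common constant, and that $\|g\|_\infty\le n^{1/2}\|g\|$ in each space. Then the cross-validated projection estimator has risk at most a constant times the sum of the smallest individual risk and $n^{-1}(1+\log M)^2$.

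These hypotheses hold for the spaces $V_p$ with $p\le n/K_0$, and here $M\le n^4$. Levels above $n/K_0$ have risk bounded away from zero, so they can be ignored. For $|p-p'|\le n^{-3}$, (C2) and Lemma 5.5, with $T=n$ and $\kappa=1/2$, give $B_{p'}(f)\le B_p(f)+O(n^{-1})$. By Lemma 5.2, the smallest risk on the grid is therefore $\lesssim R_n(f,\mathscr C)$. ∎

### 5.6. Counting coefficients

Let $\mathscr B_\theta$ be the orthonormal basis consisting of the $\phi_{\theta,k}$ and the $\psi_{p,k}$ with $p\in\mathscr L_\theta$. Define
$$N_\theta(g,\eta)=\sum_{v\in\mathscr B_\theta}\min(1,\langle g,v\rangle^2/\eta^2).$$
Then $N_\theta(g,\eta)\le\|g\|^2/\eta^2$, and $N_\theta(g_1+g_2,\eta)\le2N_\theta(g_1,\eta)+2N_\theta(g_2,\eta)$. For $f\in\mathscr F$, coefficients at level $p$ are $O(p^{-1/2})$, and $N_\theta(f,\eta)\ge1$ when $\eta\le1$.

**Lemma 5.6.** *Uniformly in $f\in\mathscr F$ and $\theta\in[1,2)$,*
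$$R_n^*(f,\mathscr L_\theta)=n^{-1+o(1)}N_\theta(f,n^{-1/2}).$$

*Proof.* Let $b$ be a wavelet coefficient at a level not exceeding $n/(\log n)^2$, and let $Z$ be the error of its empirical version. Bernstein's inequality gives
$$P(|Z|>x)\le2\exp\{-nx^2/(4+Cxn^{1/2}/\log n)\}.$$
Put $x_0=\delta(1-1/\log n)$. Since $C_\delta\ge2$, integrating this bound gives ${\rm E}\{Z^2I(|Z|>x_0)\}\le n^{-2+o(1)}$.

For the upper bound take $p=\theta$. The scaling coefficients contribute $O(n^{-1})$. If $|b|<\delta/\log n$, the loss is at most $b^2+Z^2I(|Z|>x_0)$, and only $O(n)$ of the estimated wavelets meet $[0,1]$. If $|b|\ge\delta/\log n$, the risk is at most
$${\rm E}(|Z|+\delta)^2\lesssim(\log n)^2\min(b^2,n^{-1}).$$
At omitted levels $b^2\lesssim(\log n)^2/n$, so the last bound holds there too. Summing proves the upper bound.

For the lower bound let $p\in\mathscr L_\theta$. By Lemma 5.2, the scaling coefficients contribute $\gtrsim p/n$. This accounts for the $O(p)$ elements of $\mathscr B_\theta\cap V_p$ that meet $[0,1]$. Up to a logarithmic factor, it also accounts for the $O(\log n)$ estimated wavelets whose supports contain 0 or 1. Each omitted coefficient contributes $b^2$.

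For an estimated wavelet supported within $[0,1]$, the loss is at least $\min(b^2,Z^2)$. Here ${\rm E}Z^2\ge1/(2n)$ and ${\rm E}Z^4\lesssim n^{-2}$. By the Paley–Zygmund inequality, the risk is $\gtrsim\min(b^2,n^{-1})$. ∎

Next define
$$\chi=\sum_{k\ge0}\binom{k+r-1}{r-1}\phi(\cdot-k).$$
This function vanishes on $(-\infty,0]$, and is a polynomial of degree $r-1$ on $[r-1,\infty)$. Its differences at level 1 form the unit sequence. Doubling the level replaces $D(t)$ by $2^{1/2-r}L(t)D(2t)$. Hence
$$\chi=\sum_ka_{jk}\chi_{2^j,k},\qquad\sum_kc_k\phi_{p,k}=\sum_kd_k\chi_{p,k},\tag{5.10}$$
the second identity being for finitely supported $c$. By continuity, for all $g\in V_p$,
$$\langle g,\psi_{p',l}\rangle=\sum_kd_k\langle\chi_{p,k},\psi_{p',l}\rangle.\tag{5.11}$$
A term here vanishes unless $[k,k+r-1]/p$ meets the support of $\psi_{p',l}$. So when $p'\asymp p$, the matrix in (5.11) has bounded entries, with boundedly many nonzero entries in each row and column.

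**Lemma 5.7.**

(a) *$\max_k|a_{jk}|\lesssim\gamma^j2^{-js}$ for some $\gamma\in(0,1)$, and $0<\tau\le2/(2s+1)$.*

(b) *For small $\eta$, the number of pairs $(j,k)$ with $|a_{jk}|>\eta$ is $\gtrsim\eta^{-\tau}$.*

(c) *If $\tau<u\le1$, then $\sum_{v'\in\mathscr B_{\theta'}}|\langle v,v'\rangle|^u\lesssim1$, uniformly in $\theta$, $\theta'$ and $v\in\mathscr B_\theta$.*

*Proof.* Consider the two matrices $(a_{1,\,e-x+2y})_{0\le x,y\le r-2}$, for $e=0,1$. By induction on $j$, their products of length $j$ are the matrices $(a_{j,\,k-x+2^jy})_{x,y}$, for $0\le k<2^j$. Every nonzero term $a_{jl}$ occurs among these entries at least once, and boundedly often.

(a) Lemma 5.1 gives $\sum_ka_{jk}^2\asymp2^{-2js}$. By (5.5) and Cauchy–Schwarz, $\liminf j^{-1}\int_0^1S_j^2>0$. The theorem of Kac (1946) says that sums $\sum_{h<j}g(2^hx)$, for a Lipschitz function $g$ of period 1 and mean zero, are asymptotically normal on the scale $j^{1/2}$ when their limiting variance is positive. Here $x$ is uniform on $[0,1]$.

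Put $Y_j=S_j-\log\int_0^1e^{S_j}$. By Kac's theorem, the measure of $\{|Y_j|\le y\}$ tends to zero for each fixed $y$. Since
$$\int_0^1e^{Y_j/2}\le2e^{-y/2}+e^{y/2}\,{\rm meas}\{|Y_j|\le y\},$$
the integral on the left tends to zero. It equals the ratio of the $L^1$ and $L^2$ norms of the polynomial in (3.1). Therefore $\max_k|a_{jk}|=o(2^{-js})$. The largest operator norm of a product of length $j$ is submultiplicative in $j$, which yields the geometric factor $\gamma^j$.

For $0<u<2$ we now have
$$2^{-jsu}\gamma^{-j(2-u)}\lesssim\sum_k|a_{jk}|^u\lesssim2^{j(1-u/2-su)},$$
the upper bound being Hölder's inequality. These give the bounds on $\tau$.

(b) Extend each binary word until its matrix product first has norm at most $\eta<1$. By (a) this produces a finite binary tree, with $M$ leaves, say. Every word is a concatenation of leaves followed by an interior word. If $M\eta^u<1$, the sum of the $u$th powers of the norms of all products is therefore finite, and so $u\ge\tau$. It follows that $M\ge\eta^{-\tau}$. Each of the $M-1$ interior products has an entry exceeding $\eta/r$ in modulus.

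(c) Let $v$ have level $p$. Then $v\in V_{2p}$, and it has boundedly many nonzero differences there, all bounded. For $j\ge1$, (5.10) and (5.11) show that the level $p'\in[2^jp,2^{j+1}p)$ contributes $\lesssim\sum_k|a_{j-1,k}|^u$. Each level $p'<2p$ has $O(1)$ nonzero coefficients, of size $O\{(p'/p)^{1/2}\}$. Both resulting series converge. ∎

*Proof of Theorem 5.3.* Let $f\in\mathscr F$, $\eta\le1$ and $N=N_\theta(f,\eta)$. Let $g$ consist of the terms of $f$ in $\mathscr B_\theta$ whose coefficients exceed $\eta$ in modulus. There are at most $N$ such terms, their coefficients are bounded, and $\|f-g\|^2\le N\eta^2$. For $\tau<u\le1$, Lemma 5.7(c) and the inequality $\min(1,x^2)\le|x|^u$ give
$$N_{\theta'}(f,\eta)\lesssim\eta^{-u}N_\theta(f,\eta),$$
uniformly in $f$, $\theta$ and $\theta'$. With Lemma 5.6, this bounds the ratio of the risks on any two ladders by $n^{\tau/2+o(1)}$.

For the example, fix $p\in\mathscr L_\theta$ with $p>r+1$, and put
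$$f(x)=1+\varepsilon\Big\{\chi(px-1)-\int_0^1\chi(py-1)\,dy\Big\},\qquad0\le x\le1.$$
For small $\varepsilon>0$ we have $f\in\mathscr F$. In $\mathscr B_\theta$, a wavelet of level at least $p$ has zero coefficient unless its support contains 0 or 1. Thus $N_\theta(f,\eta)=O\{\log(1/\eta)\}$.

Now let $\theta'\ne\theta$. For $q=2^jp$, choose $q'\in\mathscr L_{\theta'}\cap(q,2q)$. If $g\in V_q$, Lemma 5.3 gives $B_{q'}(g)\gtrsim\|d\|$, while $B_{2^hq'}(g)\lesssim2^{-hs}\|d\|$. So for a large fixed $h$, the matrix
$$\mathsf M:\ d\mapsto\big(\langle g,\psi_{2^iq',l}\rangle\big)_{0\le i<h,\ l\in\mathbb Z},$$
defined by (5.11), satisfies $\|\mathsf Md\|\asymp\|d\|$. This extends to all $d\in\ell^2$, since difference sequences are dense. By scaling, $\mathsf M$ does not depend on $j$.

The matrix $\mathsf M^{\sf T}\mathsf M$ is banded, bounded, positive definite and boundedly invertible. The entries of the inverse of such a matrix decay exponentially away from the diagonal (Demko, Moss and Smith 1984). Writing $d=(\mathsf M^{\sf T}\mathsf M)^{-1}\mathsf M^{\sf T}\mathsf Md$, we obtain
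$$|d_k|\lesssim\sum_{i,l}\exp\{-c|k-lq/(2^iq')|\}\,|(\mathsf Md)_{il}|.$$

Apply this with $d_k=\varepsilon p^{-1/2}a_{j,k-2^j}$. For all large $j$, the nonzero entries of $\mathsf Md$ belong to wavelets supported inside $(0,1)$. They are then coefficients of $f$, and in particular are bounded.

If $|d_k|$ exceeds a sufficiently large multiple of $\eta$, one of these coefficients, at distance $O\{\log(1/\eta)\}$ from $k$, must therefore exceed $\eta$ in modulus. Each coefficient serves $O\{\log(1/\eta)\}$ pairs $(j,k)$. Lemma 5.7(b) now gives
$$N_{\theta'}(f,\eta)\gtrsim\eta^{-\tau}/\log(1/\eta),$$
and Lemma 5.6 completes the proof. ∎

### 5.7. Thresholding when the ladder varies with sample size

By Lemma 5.6, $\beta^*(f,\mathscr D)=1-t_{\mathscr D}/2$ and $\beta^*(f,\mathscr C)=1-t_{\mathscr C}/2$, where
$$t_{\mathscr D}=\limsup_{\eta\to0}\frac{\log N_1(f,\eta)}{\log(1/\eta)},\qquad t_{\mathscr C}=\limsup_{\eta\to0}\frac{\log\inf_\theta N_\theta(f,\eta)}{\log(1/\eta)}.$$
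Both quantities are at most 2.

*Proof of Theorem 5.4(i).* It suffices to show that $t_{\mathscr D}\le\max(t_{\mathscr C},\tau)$.

For a dyadic interval $I$ with $|I|\le1$, let $I^*$ be the concentric interval of length $20r|I|$. Let ${\rm osc}(g,I)$ be the distance in $L^2(I^*)$ from $g$ to the polynomials of degree less than $r$. Let $M(\eta)$ count the intervals with ${\rm osc}(f,I)>\eta$. We claim that, for $\tau<u\le1$, all $\theta$ and $0<\zeta<\eta\le1/2$,
$$M(\zeta)\lesssim(\eta/\zeta)^u\{M(\eta)+N_\theta(f,\zeta)\log(1/\zeta)\}.\tag{5.12}$$

Since $f$ is bounded, we need only consider intervals with $|I|\ge c\zeta^2$ for which $I^*$ meets $[0,1]$. Let $g$ consist of the terms of $f$ in $\mathscr B_\theta$ with coefficients exceeding $\zeta$ in modulus. Call $I$ *bad* if at least one of the following holds:

- ${\rm osc}(f,I)>\eta$;
- $\|f-g\|_{I^*}>\zeta/2$;
- $I^*$ meets the support of a term of $g$ whose level is at least $1/|I|$.

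For each length, $O\{N_\theta(f,\zeta)\}$ intervals satisfy the second or third condition. So the number of bad intervals is at most a constant times the expression in braces in (5.12). The same holds for the number of maximal intervals that are not bad, since each has a bad parent or has length 1.

Let $I$ be one of these maximal intervals. On $I^*$, the function $g$ agrees with a finite combination of the $\phi_{q,k}$, for some $q\in[1/|I|,2/|I|)$. Moreover ${\rm osc}(g,I)\le2\eta$. By (5.10), on the concentric interval $3I$ the function $g$ is a polynomial of degree less than $r$ plus $O(1)$ terms $d_k\chi_{q,k}$.

Each of these $d_k$ is the inner product of $g$ with a function of bounded norm that is supported in $I^*$ and annihilates such polynomials. Hence $|d_k|\lesssim\eta$. All but boundedly many dyadic $J\subset I$ have $J^*\subset3I$, and the others have ${\rm osc}(g,J)\le2\eta$. The first identity in (5.10) therefore gives
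$$\sum_{J\subset I}{\rm osc}(g,J)^u\lesssim\eta^u\sum_{j,k}|a_{jk}|^u\lesssim\eta^u.$$
If $J\subset I$ and ${\rm osc}(f,J)>\zeta$, then ${\rm osc}(g,J)>\zeta/2$. There are thus $O\{(\eta/\zeta)^u\}$ such $J$, which proves (5.12).

Now let $\max(t_{\mathscr C},\tau)<t<2$, and take $u<t$. Fix the ratio $\eta/\zeta$ so large that the factor multiplying the braces in (5.12), including its constant, is at most $\frac12(\eta/\zeta)^t$. Choose a nearly optimal $\theta$ at each step and iterate. This gives $M(\eta)\lesssim\eta^{-t}$.

Each dyadic wavelet coefficient is bounded by the oscillation on its own dyadic interval. So $O(\eta^{-t})$ coefficients exceed $\eta$. As $t<2$, it follows that $N_1(f,\eta)\lesssim\eta^{-t}$. ∎

*Proof of Theorem 5.4(ii).* We build $f$ from very narrow wavelets placed slightly off the dyadic grid. Each can be realigned by a change of level too small to disturb the earlier ones.

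*Step 1: the building blocks.* For $m\ge2$ put $\psi^{(m)}=\psi(\cdot+2^{-m})$. This lies in $V_{2^m}$ and has $O(2^m)$ nonzero dyadic coefficients.

For $g=\sum c_k\phi_{1,k}$, the coefficients of $P_1g(\cdot+\frac12)$ have a symbol whose modulus is $|\sum c_kz^k|$ times that of $|m_0(t/2)|^2-|m_0(t/2+1/2)|^2$. The two squares sum to 1, so
$$B_1\{g(\cdot+\tfrac12)\}^2=4\int_0^1\Big|\sum c_kz^k\Big|^2|m_0(t/2)\,m_0(t/2+1/2)|^2dt\asymp\|d\|^2.$$
Rescale this identity and apply it to $\psi\in V_{2^{m-1}}$. By (5.4), the wavelet coefficients of $\psi^{(m)}$ at level $2^{m-1}$ have sum of squares $\asymp2^{-2ms}$. By (5.10) and Lemma 5.7(a), each is $O(\gamma^m2^{-ms})$. Hence $N_1(\psi^{(m)},\eta)\gtrsim\gamma^{-2m}$ whenever $\eta\le\gamma^m2^{-ms}$.

By a diagonal argument, there is a subsequence of values of $m$ along which
$$m^{-1}\log_2N_1(\psi^{(m)},2^{-xm})\to\nu(x)$$
for every integer $x\ge0$. The function $\nu$ is non-decreasing, and its limit $\nu_\infty$ lies in $(0,1]$. Fix $x_0$ with $\nu(x_0)>0.9\nu_\infty$.

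*Step 2: the density.* Let $\Gamma$ be a large integer. Choose $m_1<m_2<\cdots$ from the subsequence, with $m_{i+1}/m_i\to\infty$, and put
$$f=I_{[0,1]}+\sum_ig_i,\qquad g_i(y)=m_i^{-1}\psi^{(m_i)}\{2^{\Gamma m_i}(y-\tfrac12)\}.$$
If the $m_i$ are large enough, then $f\in\mathscr F$.

Given a small $\eta$, choose $i$ with $2^{-\Gamma m_{i+1}/2}<\eta\le2^{-\Gamma m_i/2}$. Write $m=m_i$ and $\eta=2^{-xm}$, so that $x\ge\Gamma/2$. The later blocks have total norm $O(\eta)$. The indicator contributes $O\{\log(1/\eta)\}$ on any ladder. The earlier blocks have $2^{o(m)}$ nonzero dyadic coefficients. Thus
$$N_1(f-g_i,\eta)\le\eta^{-o(1)}.$$

*Step 3: the dyadic ladder.* Apart from $O(m)$ coefficients at coarser levels, the dyadic coefficients of $g_i$ are the wavelet coefficients of $\psi^{(m)}$, multiplied by $m^{-1}2^{-\Gamma m/2}$. Taking $x=\Gamma/2+x_0+1$ gives
$$t_{\mathscr D}\ge0.9\nu_\infty/(\Gamma/2+x_0+1).\tag{5.13}$$
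In the other direction, uniformly in $x\ge\Gamma/2$,
$$\log N_1(f,\eta)/\log(1/\eta)\le\nu_\infty/x+o(1).\tag{5.14}$$
For bounded $x$ this follows from the definition of $\nu$ and monotonicity. For large $x$ it follows from the bound $O(2^m)$ on the number of coefficients. In particular $t_{\mathscr D}\le2/\Gamma$.

*Step 4: the continuum.* For $x\ge3\Gamma/4$ use the dyadic ladder and (5.14). For $\Gamma/2\le x<3\Gamma/4$ take
$$\theta=1+2^{1-\Gamma m-m}.$$
Interpolation between $L^2$ and $H^1$ gives $\|v(\theta\,\cdot)-v\|\lesssim(\theta-1)^{4/5}\|v\|_{H^{4/5}}$ for $v$ supported in a fixed bounded set. Note that $\psi\in H^{4/5}$, because $s\ge1$.

The sum $v$ of the earlier blocks has $\|v\|_{H^{4/5}}\le2^{o(m)}$. It is therefore within $O(\eta)$ of $v(\theta\,\cdot)$, which has $2^{o(m)}$ terms in $\mathscr B_\theta$. Also, writing $\xi=2^{\Gamma m}(y-\frac12)$, we have
$$\psi(\theta2^{\Gamma m}y-2^{\Gamma m-1})=\psi^{(m)}(\theta\xi).$$
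So $g_i$ is within $O(\eta)$ of a multiple of a single element of $\mathscr B_\theta$. Hence $N_\theta(f,\eta)=\eta^{-o(1)}$ in this range of $x$.

Combining the two ranges gives $t_{\mathscr C}\le4\nu_\infty/(3\Gamma)$. For large $\Gamma$ this is smaller than the bound in (5.13). Therefore $1-1/\Gamma\le\beta^*(f,\mathscr D)<\beta^*(f,\mathscr C)$. ∎

## References

Arlot, S. and Lerasle, M. (2016) Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.*, **17**(208), 1–50.

Cohen, A., Daubechies, I. and Ron, A. (1996) How smooth is the smoothest function in a given refinable space? *Appl. Comput. Harmon. Anal.*, **3**, 87–89.

Daubechies, I. (1992) *Ten Lectures on Wavelets*. Philadelphia: SIAM.

Daubechies, I. and Lagarias, J.C. (1992) Two-scale difference equations II. Local regularity, infinite products of matrices and fractals. *SIAM J. Math. Anal.*, **23**, 1031–1079.

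Daubechies, I. and Lagarias, J.C. (1994) On the thermodynamic formalism for multifractal functions. *Rev. Math. Phys.*, **6**, 1033–1070.

Demko, S., Moss, W.F. and Smith, P.W. (1984) Decay rates for inverses of band matrices. *Math. Comp.*, **43**, 491–499.

DeVore, R.A. and Lorentz, G.G. (1993) *Constructive Approximation*. Berlin: Springer.

Donoho, D.L. and Johnstone, I.M. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996) Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Eirola, T. (1992) Sobolev characterization of solutions of dilation equations. *SIAM J. Math. Anal.*, **23**, 1015–1030.

Garrigós, G., Seeger, A. and Ullrich, T. (2023) Haar frame characterizations of Besov–Sobolev spaces and optimal embeddings into their dyadic counterparts. *J. Fourier Anal. Appl.*, **29**; arXiv:2209.02630.

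Hall, P. and Nason, G.P. (1997) On choosing a non-integer resolution level when using wavelet methods. *Statist. Probab. Lett.*, **34**, 5–11.

Hall, P. and Patil, P. (1995) Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.*, **23**, 905–928.

Hall, P. and Penev, S. (2001) Cross-validation for choosing resolution level for nonlinear wavelet curve estimators. *Bernoulli*, **7**, 317–341.

Hochman, M. (2012) Geometric rigidity of $\times m$ invariant measures. *J. Eur. Math. Soc.*, **14**, 1539–1563.

Kac, M. (1946) On the distribution of values of sums of the type $\sum f(2^kt)$. *Ann. of Math.*, **47**, 33–49.

Villemoes, L.F. (1992) Energy moments in time and frequency for two-scale difference equation solutions and wavelets. *SIAM J. Math. Anal.*, **23**, 1519–1543.
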